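# The Airtime of Over-the-Air Federated TD Learning: A Square-Root Law for Markovian Trajectories

Claude

*Autonomous unpublished manuscript*

***Abstract*—Over-the-air computation allows $N$ agents to run temporal difference (TD) learning on a shared uplink with an $N$-fold statistical speedup. We determine how many channel uses this requires. For $d$ well-conditioned features, effective horizon $H$, and a trajectory of $T$ transitions per agent, the worst-case answer in high dimension is $d(\sqrt H+H/T)$, up to logarithmic factors. The upper bound comes from a new scheme that reaches the TD(0) fixed point of any ergodic chain, reversible or not, without channel state information. For $T\ge\sqrt H$ it takes about $\sqrt H$ iterations, whereas methods built from TD directions need order $H$. The converse holds for every analog or digital coding scheme, even with perfect feedback and channel knowledge. We also show that order $dH$ channel uses can be necessary when each trajectory is replaced by equally many independent transitions. Temporal correlation can therefore reduce the horizon dependence of communication quadratically.**

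***Index Terms*—Reinforcement learning, over-the-air computation, federated learning, acceleration, communication complexity.**

## I. Introduction

Federated reinforcement learning pools the experience of many agents, and pays for it in communication. Over-the-air computation (OAC) lowers this cost by letting all agents transmit at once, so that the channel adds their signals. Dal Fabbro, Mitra, Heath, Schenato and Pappas [1] proved that TD learning with OAC keeps a linear speedup in the number of agents under fading, noise and Markovian sampling.

Their scheme, `OAC-FedTD`, sends a $d$-dimensional vector after every transition. Its guarantee does not say how much of this traffic is needed. We call the total number of real channel uses the *airtime*, and ask: *What is the least airtime with which a federation can evaluate a policy, and how does it depend on the temporal structure of the data?*

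Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. A natural guess is $dH$, because the Bellman operator contracts at rate $1-1/H$ and each application costs $d$ symbols. We show that this guess is right for independent transitions and wrong for trajectories.

**Related work.** Three lines of research are closest to our question.

• *Communication in Federated TD Learning.* Linear speedups under Markovian sampling are proved in [1], [2], and rate-limited TD learning is studied in [3]. A single averaging step suffices when every agent has enough data to converge alone [4], [5]. Our results also cover agents that have too little data to do so.

• *Accelerated Policy Evaluation.* Li, Lan and Pananjady [6] show that methods whose iterates lie in the span of past TD directions need $\Omega(H)$ iterations, and they attain this order. Momentum gives $\sqrt H$ for reversible chains, but first-order methods cannot do so in general [7]. Multi-step TD methods contract faster, but under function approximation they change the fixed point. Our scheme keeps the TD(0) fixed point. It is a primal–dual iteration of Chambolle–Pock type [8], analyzed in the metric of [9]. Square-root rates for splitting methods with strongly monotone, cocoercive operators are known [10]. The new step is to extract such an operator, without bias, from a short trajectory.

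• *Lower Bounds.* Salgia and Chi [11] show that a class of federated Q-learning algorithms needs nearly $H$ rounds. Bounds that grow with the condition number are known for restricted distributed algorithms [12] and for matrix–vector queries [13]. The unrestricted bounds for distributed regression [14] and over-the-air estimation [15] do not give polynomial growth in the horizon. Our converse places no restriction on the encoders.

**Contributions.** First, Theorem 1 gives a scheme with a linear speedup and airtime $\tilde O(d(\sqrt H+H/T))$. Second, Theorem 2 shows that in high dimension no scheme does better, up to logarithms, even for constant relative accuracy. Third, Corollary 1 separates trajectories from independent transitions at equal sample size.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. On complex spaces, $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

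## II. System Model and `OAC-SplitTD`

**Policy evaluation with linear function approximation.** A fixed policy induces a finite Markov chain with kernel $P$, stationary law $\pi$, reward $R(s)$ and features $\phi(s)\in\mathbb R^d$. With $s\sim\pi$ and $s'\sim P(s,\cdot)$, set
$$\Sigma=\mathbb E[\phi(s)\phi(s)^\top],\qquad \bar g(\theta)=\mathbb E\big[(R(s)+\gamma\phi(s')^\top\theta-\phi(s)^\top\theta)\,\phi(s)\big].$$
As in [1], the target is the TD(0) fixed point $\theta^*$, defined by $\bar g(\theta^*)=0$. Agent $i\le N$ observes a stationary trajectory $s_{i,0},\dots,s_{i,T}$ and the rewards of its first $T$ states. The trajectories are independent.

**Over-the-air computation model.** In channel use $j$, the server receives
$$y_j=\sum_{i=1}^N h_{i,j}x_{i,j}+w_j,\qquad w_j\sim\mathcal N(0,\sigma_w^2),\qquad \mathbb E x_{i,j}^2\le1,$$
with $\sigma_w>0$. The gains have mean $1$ and second moment $p_h$. They are constant over slots of $d$ uses and independent across slots and agents. The noise is white, and gains, noise and data are mutually independent. The downlink is ideal. This is the channel of [1], normalized and given a power constraint.

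In a *scheme with airtime $n$*, the symbol $x_{i,j}$ is any function of agent $i$'s data, the outputs $y_1,\dots,y_{j-1}$, all gains, and shared randomness. The estimate $\hat\theta$ is any function of $y_1,\dots,y_n$, the gains and the shared randomness. A scheme may know everything about the instance except $P$.

**The scheme.** Define
$$c_T=\cos\frac{\pi}{T+2},\qquad \kappa=\sqrt{2H+H^2\tan^2\frac{\pi}{T+2}},\qquad \eta=\frac H\kappa .$$
Then $\kappa$ is within constant factors of $\sqrt H+H/T$. Each agent weights its trajectory by the taper
$$a_t=\sqrt{\frac2{T+2}}\,\sin\frac{\pi(t+1)}{T+2},\qquad 0\le t\le T.$$
Let $\Psi_i\in\mathbb R^{(T+1)\times d}$ have rows $a_t\phi(s_{i,t})^\top$. Let $r_i\in\mathbb R^{T+1}$ have entries $a_{t+1}R(s_{i,t})/c_T$ for $t<T$, and last entry $0$. Let $S$ be the shift, $S(x_0,\dots,x_T)=(x_1,\dots,x_T,0)$. The tapered TD errors of agent $i$ are
$$\delta_i(\theta)=r_i-L\Psi_i\theta,\qquad L=I-\frac{\gamma}{c_T}S.$$

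With the parameters of Assumption 1 below, put $\alpha=1/(8\beta\omega)$ and $G=44\kappa\sigma$. Start from $\theta_0=0$ and $u_{i,0}=0\in\mathbb R^{T+1}$. In slot $k$, agent $i$ transmits $\Psi_i^\top u_{i,k}/G$. Writing $h_{i,k}$ and $w_k\in\mathbb R^d$ for the gain and noise of that slot, the updates are
$$v_k=\frac1N\sum_{i=1}^N h_{i,k}\Psi_i^\top u_{i,k}+\frac GN w_k,\tag{1}$$
$$\theta_{k+1}=\operatorname{Proj}_{\|\theta\|\le\sigma}(\theta_k+\alpha\eta\, v_k),\tag{2}$$
$$u_{i,k+1}=u_{i,k}+(I+\eta L)^{-1}\big(\delta_i(2\theta_{k+1}-\theta_k)-u_{i,k}\big).\tag{3}$$
We call this scheme `OAC-SplitTD`. Step (3) is one backward pass over the stored trajectory, as for a $\lambda$-return. The scheme uses neither the realized gains nor the mixing time.

**Objective and challenges.** The TD operator is not symmetric, so the usual acceleration arguments do not apply. For the converse, a proposed solution can be checked in a few slots. A proof must therefore separate the cost of finding $\theta^*$ from the cost of verifying it.

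## III. Main Results

**Assumption 1.** *The chain is irreducible and aperiodic, $|R|\le1$, and $\|\phi\|\le1$. For known $\omega>0$ and $\beta,\sigma\ge1$, we have $\omega I\preceq\Sigma\preceq\beta\omega I$ and $\|\theta^*\|\le\sigma$.*

Let $\tau\ge1$ be the time after which the chain is within $1/4$ of $\pi$ in total variation, from every start.

**Theorem 1.** *Under Assumption 1, suppose that $N\ge C\beta\kappa^2(p_h-1)/\omega$. Then `OAC-SplitTD` satisfies $|x_{i,j}|\le1$, and after $K$ slots, that is, airtime $dK$,*
$$\mathbb E\|\theta_K-\theta^*\|^2\le C\sigma^2\left[\frac H\omega e^{-K/(384\beta\kappa)}+\frac{p_hH^2\min\{\operatorname{tr}\Sigma,\ \tau/T\}}{\omega^2N}+\frac{d\kappa^2H^2\sigma_w^2}{\omega^2N^2}+de^{-\omega N/8}\right].\tag{4}$$

**Definition 1.** *The class $\mathcal C(\omega)$ consists of the instances that satisfy Assumption 1 with $\beta=4$ and $\sigma=2H$, and have $\|\theta^*\|\ge1/3$. A scheme solves a class if, on each of its instances, $\|\hat\theta-\theta^*\|\le\|\theta^*\|/8$ with probability at least $1/2$.*

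Write $\ell=\log\big(dN(1+p_h/\sigma_w^2)\big)$. Let $\mathcal C_{\rm mix}$ be the set of instances in $\mathcal C\big(1/(40dT\sqrt N)\big)$ with $\tau\le2H$.

**Theorem 2.** *Let $H\ge C$, and let $d\ge CH^{26}$ be a multiple of $4$. For all $N,T\ge1$:*

*(a) Every scheme that solves $\mathcal C(1/(2d))$ has airtime at least $c\,d(\sqrt H+H/T)/\ell$.*

*(b) Every scheme that solves $\mathcal C_{\rm mix}$ has airtime at least $c\,d\sqrt H/\ell$.*

*(c) If each agent instead observes $T$ independent stationary transitions, every scheme that solves $\mathcal C_{\rm mix}$ has airtime at least $c\,dH/\ell$.*

**Discussion:** The second term of (4) is at most of order $\sigma^2p_hH^2\tau/(\omega^2NT)$, the linear-speedup rate of [1]. The last two terms are of lower order in $N$. The first term is $O(\sigma^2/(NT))$ after $O(\beta\kappa\log(NTH/\omega))$ slots. For comparison, the transient term in [1] needs order $\tau H^2/\omega^2$ slots to become small.

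The $\Omega(H)$ bound of [6] does not apply, because $\Psi_i^\top u_{i,k}$ mixes TD errors from different times and is not a combination of TD directions. Theorem 2(a) shows that longer trajectories reduce the worst-case airtime until $T$ reaches $\sqrt H$, and no further. Part (b) shows that the $\sqrt H$ barrier can persist when trajectories last arbitrarily many mixing times.

**Corollary 1.** *Let $H,d$ be as in Theorem 2, and let $N_0=C(p_h+\sigma_w)d^2H^4$.*

*(i) If $N\ge N_0$, the least airtime that solves $\mathcal C(1/(2d))$ lies between*
$$\frac c\ell\, d\Big(\sqrt H+\frac HT\Big)\qquad\text{and}\qquad C\ell\, d\Big(\sqrt H+\frac HT\Big).$$

*(ii) If $T\ge\sqrt H$ and $N\ge(N_0T)^2$, then $\mathcal C_{\rm mix}$ can be solved from trajectories with airtime $C\ell\, d\sqrt H$. From equally many independent transitions it requires airtime $c\,dH/\ell$.*

For a fixed channel, $d$, $T$ and $N$ can all be taken polynomial in $H$, and then $\ell=O(\log H)$.

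**Remark 1.** *Stationary starts are not essential in Theorem 1. Discarding the first $\tau\lceil\log_2(N^2T)\rceil$ steps of each agent brings the joint law of the data within $1/(NT)$ of stationarity. This adds at most $4\sigma^2/(NT)$ to (4).*

**Remark 2.** *The converse needs some lower bound on $d$, since the agents can send their empirical TD equations in $d(d+1)$ channel uses. We have not optimized the exponent $26$.*

## IV. Outline of the Proofs of the Main Results

### A. Key steps of the proofs

For Theorem 1, we factor the TD operator as $\mathbb E[\Psi_i^\top L\Psi_i]$. All dependence on the horizon sits in the known matrix $L$, which each agent can handle locally. The taper keeps this factorization unbiased while making $L$ strongly monotone and cocoercive, with condition number $\kappa^2$. The splitting iteration pays only the square root.

For Theorem 2, we hide two Haar-distributed $m\times m$ unitary matrices $U,V$ in the kernel, where $m=d/4$. Each agent's data depend on only one of them. Two parties holding $U$ and $V$ can then simulate any scheme with $O(\ell)$ bits per channel use.

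For $0<r<1$ and $\|M\|\le1$, define the Poisson kernel
$$\mathcal K(M)=(I-rM)^{-1}+(I-rM^*)^{-1}-I=I+\sum_{k\ge1}r^k(M^k+M^{*k}).$$
Put $\Lambda=(1+r)/(1-r)$. The series and the identity
$$(I-rM)^*\mathcal K(M)(I-rM)=I-r^2M^*M\tag{5}$$
give $0\preceq\mathcal K(M)\preceq\Lambda I$. An accurate estimate of $\theta^*$ will yield a unit vector $y$ with $y^*\mathcal K(UV)y\ge c\Lambda$.

We show that, given a short transcript, the mean of $\mathcal K(UV)$ can be large in a known direction only if its trace exceeds $m$ by a similar amount. This trace averages exactly $m$ over transcripts. Hence short transcripts cannot reveal such a direction on average.

### B. Main Technical Lemmas

**Lemma 1 (Tapered operator).** *We have $\mathbb E[\Psi_i^\top\Psi_i]=\Sigma$ and $\mathbb E[\Psi_i^\top\delta_i(\theta)]=\bar g(\theta)$. For all $x\in\mathbb R^{T+1}$,*
$$\|x\|^2+\|\eta Lx\|^2\le2\kappa\,\langle x,\eta Lx\rangle.\tag{6}$$
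*Moreover, $\|\Psi_i\|\le1$ and $\|u_{i,k}\|\le G$.*

Stack the agents' vectors, with inner product $\langle u,u'\rangle=N^{-1}\sum_iu_i^\top u_i'$. Write $\Psi\theta=(\Psi_i\theta)_i$, so that $\Psi^*u=N^{-1}\sum_i\Psi_i^\top u_i$. Define
$$e_k=\theta_k-\theta^*,\qquad z_k=\eta\,(u_k-\delta(\theta^*)),\qquad \zeta_k=\eta v_k-\Psi^*z_k,$$
$$\mathcal V(e,z)=\|e\|^2/\alpha+2\langle\Psi e,z\rangle+\|z\|^2,\qquad \mathcal V_k=\mathcal V(e_k,z_k).$$
Let $\mathcal G$ be the event $\frac\omega2I\preceq\Psi^*\Psi\preceq2\beta\omega I$. On $\mathcal G$ we have $\alpha\|\Psi\|^2\le1/4$, and so
$$\tfrac12\big(\|e\|^2/\alpha+\|z\|^2\big)\le\mathcal V(e,z)\le\tfrac32\big(\|e\|^2/\alpha+\|z\|^2\big).\tag{7}$$

**Lemma 2 (Contraction).** *On $\mathcal G$,*
$$\Big(1+\frac1{96\beta\kappa}\Big)\mathcal V_{k+1}\le\mathcal V_k+\frac{8\kappa}\omega\|\zeta_k\|^2.$$

The converse uses concentration on the unitary group, which follows from the logarithmic Sobolev inequality in [16]. There is a universal $c_0\in(0,1]$ such that, with $\varsigma=c_0m$, every real function $F$ that is $1$-Lipschitz in Frobenius norm satisfies
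$$\mathbb E_{\rm Haar}\,e^{\lambda(F-\mathbb EF)}\le e^{\lambda^2/(4\varsigma)},\qquad\lambda\in\mathbb R.\tag{8}$$
Fix $D\ge1$ and put $Q=8D/\varsigma$. We call a probability law $\nu$ on the unitary group, with mean $Z$, *regular* if:

- (R1) $\mathbb E_\nu e^{\langle U-Z,Y\rangle}\le e^{\|Y\|_F^2/(2\varsigma)}$ for all matrices $Y$;
- (R2) $\|Z\|_F^2\le Q$;
- (R3) $\nu$ has a Haar density with $L^2$ norm at most $e^{2D}$.

**Lemma 3 (Decomposition).** *Every probability law with Haar density at most $e^D$ is a nonnegative mixture of regular laws plus a nonnegative remainder of mass at most $e^{-D}$.*

Refining rectangles into well-behaved pieces is an idea from lifting theorems [17] and from the clean protocols of [18]. The next lemma is an approximate version of the identity $\mathbb E[W^k]=(\mathbb EW)^k$, which holds for Poisson-kernel ensembles of scattering matrices [19].

**Lemma 4 (Powers).** *Let $m\ge2$ and $1\le Q\le m$. If $U,V$ are independent, with regular laws and means $Z,Z'$, then for every $k\ge1$,*
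$$\big\|\mathbb E[(UV)^k]-(ZZ')^k\big\|_*\le\exp\big(Ck^{3/2}Q^{5/8}m^{-1/8}\big)-1.$$

**Lemma 5 (Two parties).** *Let $m\ge C\Lambda^{26}$. Two parties hold independent Haar matrices $U$ and $V$ and exchange $B$ bits by a randomized interactive protocol. Every unit vector $y$ determined by the transcript and the public coins satisfies*
$$\mathbb E\big[y^*\mathcal K(UV)y\big]\le C(1+B/m).$$

The Appendix proves these lemmas and then the main results.

## V. Conclusion and Future Work

Up to logarithms, the worst-case airtime for finding the TD(0) fixed point in high dimension is $d(\sqrt H+H/T)$. Trajectories of length $\sqrt H$ give a quadratic saving in the horizon that independent transitions cannot always match.

Several questions remain. The instances in Theorem 2(a) mix slowly, and those in (b) and (c) have small $\omega$. We do not determine the airtime when $T\gg\tau$ and $\omega$ is of order $1/d$. The optimal dependence on $\beta$, the case of moderate dimension, and the empirical behavior of `OAC-SplitTD` are also left open.

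## Appendix

### Proof of Lemma 1

The vector $(a_t)$ is the unit eigenvector of $(S+S^\top)/2$ for its largest eigenvalue, which is $c_T$. Hence $\sum_ta_t^2=1$ and $\sum_ta_ta_{t+1}=c_T$. Stationarity gives both expectations, and $\|\Psi_i\|\le\|\Psi_i\|_F\le1$.

The same eigenvalue gives $\|x\|^2\le H\langle x,Lx\rangle$. Since $\|S\|\le1$,
$$\|Lx\|^2=2\langle x,Lx\rangle-\|x\|^2+\frac{\gamma^2}{c_T^2}\|Sx\|^2\le\big(2+H(c_T^{-2}-1)\big)\langle x,Lx\rangle=\frac{\kappa^2}H\langle x,Lx\rangle.$$
Thus $\|x\|^2+\eta^2\|Lx\|^2\le2H\langle x,Lx\rangle$, which is (6).

Put $F=(I+\eta L)^{-1}$. By (6), $\|(I+\eta L)x\|^2\ge(1+1/\kappa)(\|x\|^2+\|\eta Lx\|^2)$. Therefore both $\|F\|$ and $\|I-F\|$ are at most $(1+1/\kappa)^{-1/2}\le1-1/(4\kappa)$. Since $c_T\ge1/2$, we have $\|\delta_i(\theta)\|\le2+3\|\theta\|$. Then (3) gives
$$\|u_{i,k+1}\|\le\Big(1-\frac1{4\kappa}\Big)\|u_{i,k}\|+11\sigma,$$
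and induction gives $\|u_{i,k}\|\le G$. ∎

### Proof of Lemma 2

Write $e=e_{k+1}$, $z=z_{k+1}$, $\Delta e=e-e_k$ and $\Delta z=z-z_k$. Let $\xi=-(\eta L)^{-1}z$, computed agent by agent. Update (3) is equivalent to $\eta L(u_{k+1}-u_k)=\delta(2\theta_{k+1}-\theta_k)-u_{k+1}$. Applying $L^{-1}$ gives
$$\xi=\Psi e+\Psi\Delta e+\Delta z.\tag{9}$$
Because $\|\theta^*\|\le\sigma$, the projection in (2) gives
$$\langle\Delta e,e\rangle/\alpha\le\langle z-\Delta z,\Psi e\rangle+\langle\zeta_k,e\rangle.$$
Adding the inner product of (9) with $z$, we obtain
$$\langle\Delta e,e\rangle/\alpha+\langle\Delta z,\Psi e\rangle+\langle\Psi\Delta e,z\rangle+\langle\Delta z,z\rangle\le\langle\xi,z\rangle+\langle\zeta_k,e\rangle.$$
The left side equals $\frac12(\mathcal V_{k+1}-\mathcal V_k+\mathcal V(\Delta e,\Delta z))$. By (6), $\langle\xi,z\rangle\le-(\|\xi\|^2+\|z\|^2)/(2\kappa)$. Hence
$$\mathcal V_{k+1}+\mathcal V(\Delta e,\Delta z)+\frac{\|\xi\|^2+\|z\|^2}\kappa\le\mathcal V_k+2\langle\zeta_k,e\rangle.$$

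On $\mathcal G$ we have $\|\Psi\Delta e+\Delta z\|^2\le\mathcal V(\Delta e,\Delta z)$, so (9) gives $\|\Psi e\|^2\le2\|\xi\|^2+2\mathcal V(\Delta e,\Delta z)$. Also $\|e\|^2\le2\|\Psi e\|^2/\omega$, so
$$2\langle\zeta_k,e\rangle\le\frac{\|\Psi e\|^2}{4\kappa}+\frac{8\kappa}\omega\|\zeta_k\|^2.$$
Combining these bounds and using $\kappa\ge1$,
$$\mathcal V_{k+1}+\frac{\|\Psi e\|^2+\|z\|^2}{4\kappa}\le\mathcal V_k+\frac{8\kappa}\omega\|\zeta_k\|^2.$$
Finally, (7) gives $\mathcal V_{k+1}\le24\beta(\|\Psi e\|^2+\|z\|^2)$. ∎

### Proof of Lemma 3

First let $\mu'$ be a probability law with density at most $e^{2D}$. By (8),
$$\psi(Z):=\log\mathbb E_{\mu'}e^{\varsigma\langle U,Z\rangle}-\frac\varsigma2\|Z\|_F^2\le2D-\frac\varsigma4\|Z\|_F^2.$$
So $\psi$ has a maximizer $Z$, and $\psi(Z)\ge\psi(0)=0$ gives $\|Z\|_F^2\le Q$.

Let $\nu$ be the probability law proportional to $e^{\varsigma\langle U,Z\rangle}\mu'$. The inequality $\psi(Z+Y/\varsigma)\le\psi(Z)$ is (R1), and it forces $\mathbb E_\nu U=Z$. Since $\psi(Z)\ge0$, the density of $\nu$ is at most $\exp(2D+\varsigma\langle U,Z\rangle-\varsigma\|Z\|_F^2/2)$. Then (8) gives (R3). Thus $\nu$ is regular. The tilt is bounded, so $\mu'$ dominates a positive multiple of $\nu$.

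Now let $\mu$ have density at most $e^D$. Conditions (R1)–(R3) are weakly closed, so the regular laws form a compact set. The nonnegative measures $\Theta$ on this set with $\int\nu\,d\Theta(\nu)\le\mu$ also form a compact set. Choose one of maximal mass. If the remainder had mass above $e^{-D}$, its normalization would have density at most $e^{2D}$. It would then dominate a positive multiple of a regular law, contradicting maximality. ∎

### Proof of Lemma 4

Put $E=U-Z$ and $t=(m/Q)^{1/4}$. Being means of unitary matrices, $Z$ and $Z'$ have operator norm at most $1$. The first two steps prove that
$$\|\mathbb E[E^{\otimes j}]\|_F^2\le C\,j!\,t^{-j}\qquad(j\ge1).\tag{10}$$

*Step 1: Reduction to an exponential moment.* Regard $X=\sqrt m\,E$ as a vector in $\mathbb C^{m^2}$, and let $\tilde X=\sqrt m\,\tilde E$ be an independent copy. Set $\rho=t/m$. Let $g$ be an independent standard complex Gaussian vector, and let $f$ be the density of $\sqrt\rho X+\sqrt{1-\rho}\,g$ relative to the law of $g$.

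The monomials $x^a/\sqrt{a!}$, indexed by multi-indices $a$, are orthonormal under the Gaussian law. Their means under $f$ are $\rho^{|a|/2}\mathbb E[X^a]/\sqrt{a!}$. Bessel's inequality and a Gaussian integration (Mehler's formula) give
$$\sum_{j\ge0}\frac{t^j}{j!}\|\mathbb E[E^{\otimes j}]\|_F^2\le\|f\|_2^2=(1-\rho^2)^{-m^2}\,\mathbb E\exp\frac{2\rho\langle X,\tilde X\rangle-\rho^2(\|X\|^2+\|\tilde X\|^2)}{1-\rho^2}.$$
Since $\|E\|_F^2\ge m-2\sqrt{mQ}$, we have $\rho^2\|X\|^2\ge t^2-2$. Also $(1-\rho^2)^{-m^2}\le e^{t^2/(1-\rho^2)}$. Put $t_1=t/(1-\rho^2)$, so that $t_1^2\le t^2+C$. Then
$$\|f\|_2^2\le Ce^{-t^2}\,\mathbb Ee^{2t_1\langle E,\tilde E\rangle}.\tag{11}$$

*Step 2: Bounding the exponential moment.* Let $\nu$ be the law of $U$, and let $\Gamma(Y)=\log\mathbb Ee^{2t_1\langle E,Y\rangle}$. This function is convex, and $0\le\Gamma(Y)\le2t_1^2\|Y\|_F^2/\varsigma$ by Jensen's inequality and (R1). It therefore lies in $[0,Ct^2]$ on the Frobenius ball of radius $3\sqrt m$. By convexity, its Lipschitz constant on the ball of radius $2\sqrt m$ is at most $Ct^2/\sqrt m=C/\sqrt Q$. In particular, $\Gamma(W-Z)\le\Gamma(W)+C$ for every unitary $W$, by (R2).

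Jensen's inequality, Cauchy–Schwarz with (R3), and (8) now give
$$\mathbb E_\nu e^{\Gamma}\le\Big(e^{2D}\big(\mathbb E_{\rm Haar}e^{2D\Gamma}\big)^{1/2}\Big)^{1/D}\le\exp\Big(2+\mathbb E_{\rm Haar}\Gamma+\frac{CD}{\varsigma Q}\Big)\le C\,\mathbb E_{\rm Haar}e^\Gamma.$$

For a Haar matrix $W$, the moment $\mathbb E|\operatorname{tr}W|^{2j}$ is the dimension of the commutant of the representation $W^{\otimes j}$. By Schur–Weyl duality it is at most $j!$. Phase invariance then gives $\mathbb Ee^{2\lambda\operatorname{Re}\operatorname{tr}W}\le e^{\lambda^2}$. Fix $U$, and apply Hölder's inequality with exponents $1+t^{-2}$ and $1+t^2$, using (8) for the second factor:
$$\log\mathbb E_We^{2t_1\langle U,W\rangle-2t_1\langle Z,W\rangle}\le(1+t^{-2})t_1^2+\frac{(1+t^2)t_1^2Q}\varsigma\le t^2+C.$$
The last step uses $t^4Q=m$. Averaging over $U$ gives $\mathbb E_{\rm Haar}e^\Gamma\le Ce^{t^2}$. Hence the right side of (11) is at most $C$, which proves (10).

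*Step 3: Expansion.* Let $E'=V-Z'$. By (10), the mean tensors of $E$ and $E'$ of order $j\le k$ have Frobenius norm at most $(Ck/t)^{j/2}$. Fix $A$ with $\|A\|\le1$ and expand
$$\operatorname{tr}\big(A\,((Z+E)(Z'+E'))^k\big).$$

Consider a term with $j$ factors $E$ and $j'$ factors $E'$, where $j+j'\ge1$. Between cyclically consecutive random factors there is a deterministic matrix of operator norm at most $1$. If the two factors have the same type, this matrix contains a factor $Z$ or $Z'$, because the types alternate in the product. Its Frobenius norm is then at most $\sqrt Q$.

By independence, the expectation of the term is a contraction of $\mathbb E[E^{\otimes j}]$ and $\mathbb E[E'^{\otimes j'}]$ through these matrices. Contracting two indices of one tensor multiplies its Frobenius norm by at most $\sqrt Q$. The remaining indices join the two tensors through an operator of norm at most $1$. By Cauchy–Schwarz, the expectation has modulus at most $(CkQ/t)^{(j+j')/2}$.

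Summing over the nonempty subsets of the $2k$ positions gives at most $(1+\sqrt{CkQ/t})^{2k}-1$. Taking the supremum over $A$ proves the lemma. ∎

### Proof of Lemma 5

By fixing the coins, we may assume that the protocol is deterministic. We may also assume $B\le m\Lambda$, since $\mathcal K\preceq\Lambda I$. Set $D=B+m$. Then $1\le Q=8(1+B/m)/c_0\le C\Lambda\le m$. For a unit vector $y$, define
$$f_y(M)=y^*\mathcal K(M)y-\operatorname{tr}(\mathcal K(M)-I)=m-\operatorname{tr}\big((I-yy^*)\mathcal K(M)\big)\le m.$$

*Step 1: If $\|M\|\le1$ and $\|M\|_*\le Q$, then $f_y(M)\le6Q+1$.* Split the singular values to write $rM=M_1+M_2$, with $\operatorname{rank}M_1\le2Q$, $\|M_2\|\le1/2$ and $\|M_2\|_*\le Q$. Then $(I-rM)^{-1}-I=A_1+A_2$, where
$$A_1=(I-rM)^{-1}M_1(I-M_2)^{-1},\qquad A_2=M_2(I-M_2)^{-1}.$$
Here $\operatorname{rank}A_1\le2Q$ and $\|A_2\|_*\le2Q$.

Let $\Pi$ be the orthogonal projection onto the span of $y$ and the range of $A_1$. Since $(I-\Pi)A_1=0$,
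$$\operatorname{tr}\big((I-\Pi)(\mathcal K(M)-I)\big)\ge-4Q.$$
Since $\mathcal K(M)\succeq0$,
$$\operatorname{tr}\big(\Pi(\mathcal K(M)-I)\big)\ge y^*\mathcal K(M)y-(2Q+1).$$
Adding the two inequalities proves the claim.

*Step 2: Regular laws.* Let $U,V$ be independent with regular laws, and put $k_0=\lceil\Lambda\log(8m\Lambda)\rceil$. In the series for $\mathbb E\mathcal K(UV)-\mathcal K(ZZ')$, the terms with $k>k_0$ have total nuclear norm at most $4m\Lambda e^{-k_0/\Lambda}\le1/2$. By Lemma 4 and $m\ge C\Lambda^{26}$, the other terms contribute at most
$$Ck_0^{5/2}Q^{5/8}m^{-1/8}\le Cm^{-1/208}(\log m)^{5/2}\le1/2.$$
Moreover, $\|ZZ'\|_*\le\|Z\|_F\|Z'\|_F\le Q$. Step 1 therefore gives $\mathbb Ef_y(UV)\le6Q+2$ for every fixed $y$.

*Step 3: Averaging over transcripts.* The protocol partitions the inputs into at most $2^B$ rectangles, and $y$ is constant on each. The rectangles of probability below $e^{-D}$ have total probability at most $e^{-m}$. On any other rectangle, $U$ and $V$ are conditionally independent with densities at most $e^D$. Apply Lemma 3 to both laws. Using Step 2 on the regular parts and $f_y\le m$ elsewhere, we obtain
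$$\mathbb Ef_y(UV)\le6Q+2+3me^{-m}.$$
Unconditionally, $UV$ is Haar distributed, so $\mathbb E\mathcal K(UV)=I$ by phase invariance. Hence $\mathbb Ef_y(UV)=\mathbb E[y^*\mathcal K(UV)y]$. ∎

### Conclusion of the proof of Theorem 1

Lemma 1 gives $|x_{i,j}|\le1$. It also shows that the independent vectors $g_i=\Psi_i^\top\delta_i(\theta^*)$ have mean zero. Writing $\phi_t=\phi(s_{i,t})$,
$$g_i=\sum_{t<T}\frac{a_ta_{t+1}}{c_T}\,\phi_t\big(R(s_{i,t})+\gamma\phi_{t+1}^\top\theta^*\big)-\sum_{t\le T}a_t^2\,\phi_t\phi_t^\top\theta^*.$$
Each sum is a weighted average, with weights at most $4/T$, of terms of norm at most $2\sigma\|\phi_t\|$. Their covariances at lag $j$ are at most $C\sigma^22^{-j/\tau}$. Hence
$$\mathbb E\|g_i\|^2\le C\sigma^2\min\{\operatorname{tr}\Sigma,\ \tau/T\}.\tag{12}$$

Condition on data in $\mathcal G$. By (1),
$$\frac{\zeta_k}\eta=\frac1N\sum_ig_i+\frac1N\sum_i(h_{i,k}-1)\Psi_i^\top u_{i,k}+\frac GNw_k.$$
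We have $\eta\Psi_i^\top u_{i,k}=\eta g_i+\Psi_i^\top z_{i,k}$, and $\|z_k\|^2\le2\mathcal V_k$ by (7). Averaging over the channel therefore gives
$$\mathbb E\|\zeta_k\|^2\le\eta^2\Xi+\frac{4(p_h-1)}N\mathbb E\mathcal V_k,$$
where
$$\Xi=\Big\|\frac1N\sum_ig_i\Big\|^2+\frac{2(p_h-1)}{N^2}\sum_i\|g_i\|^2+\frac{dG^2\sigma_w^2}{N^2}.$$
If $N\ge6144\,\beta\kappa^2(p_h-1)/\omega$, Lemma 2 yields
$$\mathbb E\mathcal V_{k+1}\le\Big(1-\frac1{384\beta\kappa}\Big)\mathbb E\mathcal V_k+\frac{8\kappa\eta^2}\omega\Xi.$$

By (7), $\|e_K\|^2\le2\alpha\mathcal V_K$. Since $\|z_0\|\le5\eta\sigma$ and $\eta^2\le H/2$, we have $2\alpha\mathcal V_0\le C\sigma^2H/\omega$. Unrolling the recursion and using $\kappa\eta=H$,
$$\mathbb E\|e_K\|^2\le\frac{C\sigma^2H}\omega e^{-K/(384\beta\kappa)}+\frac{768H^2}{\omega^2}\Xi.$$
Averaging over the data with (12) gives the first three terms of (4).

The matrices $\Psi_i^\top\Psi_i$ are independent, lie between $0$ and $I$, and have mean $\Sigma$. The matrix Chernoff inequality [20, Theorem 1.1] gives $\mathbb P(\mathcal G^c)\le2de^{-\omega N/8}$. Since $\|e_K\|\le2\sigma$ always, this gives the last term. ∎

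### Conclusion of the proof of Theorem 2

*Step 1: The instances.* Let $m=d/4$ and identify $\mathbb R^d$ with $\mathbb C^m\times\mathbb C^m$. A state consists of a *mode* and a unit vector $x\in\mathbb C^m$. Each mode lies on side 1 or side 2, and the feature is $(x,0)$ or $(0,x)$ accordingly. We use two dynamics.

- **Relay($T_0$).** There are $2T_0$ modes, visited cyclically, of which the first $T_0$ lie on side 1. Leaving mode $T_0$ multiplies $x$ by $U^*$. Leaving mode $2T_0$ multiplies it by $V^*$. Other steps keep $x$.
- **Echo.** There are four modes, forming two cycles of length two that alternate sides. In the first cycle, $x$ is multiplied by $U^*$ on leaving side 1 and by $U$ on returning. In the second, it is multiplied by $V$ on leaving side 1 and by $V^*$ on returning.

Both dynamics preserve the uniform law. Add an idle state with zero feature, which the dynamics leave fixed. Let $\pi$ give it mass $1-p$ and spread mass $p$ uniformly on the other states. We omit the idle state if $p=1$.

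At each step, with probability $\epsilon\in(0,1/H]$, the chain instead resets to a fresh draw from $\pi$. Then $\pi$ is stationary and $\tau\le2/\epsilon$. Fix a unit vector $b\in\mathbb C^m$, and let the reward be $\langle\phi,(b,0)\rangle$.

We have $\mathbb E\phi=0$ and $\Sigma=(p/d)I$. With $\tilde\gamma=\gamma(1-\epsilon)$, the TD equation becomes $(I-\tilde\gamma M)\theta^*=(b,0)$, where
$$M_{\rm Relay}=\Big(1-\frac1{T_0}\Big)I+\frac J{T_0},\qquad M_{\rm Echo}=\frac{J+J^*}2,\qquad J=\begin{pmatrix}0&U\\V&0\end{pmatrix}.$$
Since $\|M\|\le1$, we have $1/2\le\|\theta^*\|\le H$.

To obtain finite chains, partition the sphere into finitely many small cells of positive measure. After each step, redraw $x$ uniformly in its cell. Record only the mode and the cell, and evaluate features at a fixed point of the cell. This preserves $\pi$, and the resets make the chain irreducible and aperiodic.

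As the cell diameters shrink, $\Sigma$ and $\theta^*$ converge to the values above, uniformly in $U,V$. Fix a partition for which all instances lie in $\mathcal C(p/(2d))$ and $\theta^*$ changes by at most $1\%$. Only the kernel depends on $U,V$. Below, $\theta^*=(\theta_1,\theta_2)$ denotes the limiting value.

*Step 2: An accurate estimate reveals a large direction of $\mathcal K$.* Draw $U,V$ independently from Haar measure, and put $W=UV$. For both dynamics, $\|\theta_2\|\le\|\theta_1\|$ and $1/H\le1-\tilde\gamma\le2/H$.

For Relay, eliminating $\theta_2$ gives
$$\theta_1\propto(I-rW)^{-1}b,\qquad \sqrt r=\frac{\tilde\gamma}{T_0(1-\tilde\gamma)+\tilde\gamma},\qquad \frac H{8T_0}\le\Lambda\le3H.$$
For Echo, choose $r\in(0,1)$ with $4r/(1+r)^2=\tilde\gamma^2$. By (5),
$$\theta_1=\Big(I-\frac{\tilde\gamma^2}4(2I+W+W^*)\Big)^{-1}b\ \propto\ \mathcal K(W)b,\qquad \frac{\sqrt H}2\le\Lambda\le\sqrt H.$$
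Write $q_j=b^*\mathcal K(W)^jb$. The ratio $\theta_1^*\mathcal K(W)\theta_1/\|\theta_1\|^2$ equals $q_2/q_1$ for Relay and $q_3/q_2$ for Echo.

Phase invariance gives $\mathbb Eq_1=1$ and $\mathbb Eq_2=(1+r^2)/(1-r^2)\ge\Lambda/2$. Both $q_1$ and $q_2$ are $C\Lambda^3$-Lipschitz in $W$. By (8), $q_2/q_1\ge\Lambda/4$ with probability at least $0.99$. Cauchy–Schwarz gives $q_3/q_2\ge q_2/q_1$. So on this event the ratio is at least $\Lambda/4$ for both dynamics.

If the scheme also succeeds, the first block of its output satisfies $\|\hat\theta_1-\theta_1\|\le\|\theta_1\|/4$. Since $\|\mathcal K(W)^{1/2}\|\le\sqrt\Lambda$, the unit vector $y=\hat\theta_1/\|\hat\theta_1\|$ then obeys
$$y^*\mathcal K(W)y\ge\Lambda\Big(\frac{1/2-1/4}{5/4}\Big)^2=\frac\Lambda{25}.\tag{13}$$
When $\hat\theta_1=0$, take $y=b$.

*Step 3: Splitting the agents between two parties.* The modes, idle periods and reset times of all agents have a law that does not depend on $U,V$. Draw them with public coins, and choose the parameters as follows.

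- For (a), take $p=1$ and $\epsilon=\min\{1/H,1/(100NT)\}$. Use Relay($T$) if $T\le\sqrt H$, and Echo otherwise. With probability at least $0.99$ no agent sees a reset. A Relay($T$) trajectory then changes sides exactly once, and an Echo trajectory stays in one cycle.
- For (b), use Echo with $\epsilon=1/H$ and $p=1/(20T\sqrt N)$. A trajectory contains at most $T+1$ draws from $\pi$. The probability that some agent has two non-idle draws is at most $NT^2p^2<0.01$.
- For (c), use Relay(1) with the parameters of (b). The probability that some agent has two transitions starting outside the idle state is again below $0.01$.

In each case the instances belong to the stated class. With probability at least $0.99$, every agent's data involve at most one of $U,V$, and the public coins determine which. The party holding that matrix generates the data. Otherwise the parties abort and output $y=b$.

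*Step 4: Simulating the channel.* We may assume that the airtime $n$ is at most $d^2$. Let the gains, the noise and the scheme's randomness be public. In each channel use, each party computes $\sum h_{i,j}x_{i,j}$ over its agents. It clips the sum at magnitude $100nN\sqrt{p_h}$, rounds it to a multiple of $\sigma_w/(100n)$, and sends it. Both parties add the two messages and the noise to obtain $y_j$. The total communication is $B\le Cn\ell$ bits.

Since $\mathbb E|h_{i,j}x_{i,j}|\le\sqrt{p_h}$, a partial sum in the true execution exceeds the clipping level with probability at most $0.01$. Given identical pasts and no clipping, rounding changes the Gaussian law of $y_j$ by at most $1/(100n)$ in total variation. The true and simulated executions can therefore be coupled to agree with probability at least $0.97$, aborts included.

Thus the protocol's output satisfies (13) with probability at least $0.46$. Lemma 5 gives
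$$\Lambda/60\le C(1+n\ell/m).$$
In all cases $\Lambda\ge\sqrt H/8$, so for $H\ge C$ we obtain $n\ge c\,d\Lambda/\ell$. By Step 2, $\Lambda$ is at least a constant times $\sqrt H+H/T$ in (a), $\sqrt H$ in (b), and $H$ in (c). ∎

### Proof of Corollary 1

The lower bounds are Theorem 2(a) and (c). For the upper bounds, in both cases $\omega N\ge N_0/(40d)$, $\operatorname{tr}\Sigma\le4d\omega$ and $\sigma=2H$. Take $K=\lceil C\kappa\ell\rceil$. For large enough constants in $K$ and $N_0$, Theorem 1 applies and the right side of (4) is at most $\frac12\cdot24^{-2}$. Markov's inequality and $\|\theta^*\|\ge1/3$ finish the proof. ∎
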